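# The Price of Propagating Confidence Intervals through a Fairness Constraint Is a Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

RobinHood certifies a policy by propagating confidence intervals for $d$ base variables through a user-written expression, dividing its failure probability by $d$. We ask what divisor a given expression needs. Every piecewise linear expression defines a communication channel. We show that if its Shannon capacity is $C$, the divisor $e^C$ suffices at every sample size for arbitrarily dependent sub-Gaussian estimates. For read-once expressions, no smaller constant works. For every expression in RobinHood's grammar, including those with products, ratios and repeated variables, we find the exact high-confidence limit at each regular point. It is given by the capacity of a channel with a jammer. We also give a linear-time bound on $C$, and upper and lower bounds for normal estimates.

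## 1 Introduction

Seldonian algorithms let a user define unfair behavior and guarantee that it occurs with probability at most $\delta$ [17]. In the offline bandit algorithm RobinHood of Metevier et al. [12], the definition is an arithmetic expression in $d$ estimable quantities. Each receives an interval at level $\delta/d$, and the intervals are combined by interval arithmetic. The data needed for a given width therefore scales with $\ln d+\ln(1/\delta)$.

The same paper contains an exception to this accounting. Its Appendix G observes that an upper bound on a maximum needs no union bound. An upper bound on a minimum does need one. The grammar lets users nest maxima, minima, sums and ratios freely, so it is natural to ask how many tests an arbitrary expression is worth.

The answer need not be an integer. With intervals of equal width, $\frac12z_1+\frac12\min(z_2,z_3)$ is worth exactly $\sqrt2$ tests. An average of a million minima of distinct pairs is worth exactly two.

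We contribute: **1)** a safety test that replaces $\ln d$ by a Shannon capacity, which is the optimal constant for read-once expressions; **2)** the exact limiting correction for every expression at every regular point; **3)** a linear-time rule that, for read-once expressions, is the best bound that ignores interval widths; and **4)** a version for jointly normal estimates, with a lower bound showing that capacity also governs the large-sample limit of i.i.d. data for a natural class of expressions. Section 7 relates these results to earlier work.

## 2 Base Variables and Bound Propagation

We treat one constraint and condition on the data used to select the candidate policy. The candidate has unknown *base variables* $z\in\mathbb R^d$. An *expression* $E$ combines them with constants using sums, negations, products, inverses, absolute values and maxima. Minima are obtained by negation. The candidate is fair if the value $g(z)$ of $E$ is at most zero.

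The safety data provide estimates $\hat z_j$ with known scales $\sigma_j>0$.

**Assumption 1.** *For all $j$ and all real $\lambda$, $\mathbf E\,e^{\lambda(\hat z_j-z_j)}\le e^{\lambda^2\sigma_j^2/2}$.*

By Hoeffding's lemma, an average of $m_j$ i.i.d. unbiased estimates with range $b_j$ satisfies this with $\sigma_j=b_j/(2\sqrt{m_j})$. As in [12], nothing is assumed about dependence between different estimates.

Given a *radius* $c>0$, the safety test forms the intervals $[l_j,u_j]=[\hat z_j-c\sigma_j,\hat z_j+c\sigma_j]$ and evaluates $E$ in interval arithmetic. Let $U$ be the resulting upper endpoint, with $U=\infty$ if an interval containing zero is inverted. The candidate is returned if $U\le0$. Otherwise the output is No Solution Found (`NSF`).

Each individual endpoint fails with probability at most
$$\alpha:=e^{-c^2/2}.$$
We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\|\cdot\|$ for the $\ell_1$ norm.

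## 3 Problem Statement

Call the event $U<g(z)$ a *miss*. An unfair candidate can be returned only on a miss. Conversely, the candidate is unfair for the shifted expression $E-g(z)+\eta$, and its probability of being returned increases to the miss probability as $\eta\downarrow0$. So when the tolerance is free, controlling misses is the same as controlling violations.

Let $\operatorname{err}(E,z,\sigma,c)$ be the supremum of the miss probability over all joint laws satisfying Assumption 1. Define the *multiplicity*
$$M(E,\sigma)=\sup_{z,\ c>0,\ \rho>0}\frac{\operatorname{err}(E,z,\rho\sigma,c)}{\alpha}.$$
The common factor $\rho$ represents the overall sample size. Thus $M$ is the smallest constant by which $\delta$ must be divided. The union bound gives $M\le2d$.

We distinguish three classes of non-constant expressions.

- A *piecewise linear* expression has no inverses, and each of its products has a constant factor.
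- A *read-once* expression is built from base variables, each used once, by sums, maxima, minima, nonzero constant multiples and addition of constants.
- An *averaging* expression is a read-once expression that uses only maxima, minima and weighted averages, with all $\sigma_j$ equal.

## 4 CapacityTest Algorithm

**Constructing the Tree.** Let $E$ be piecewise linear. Index the $2d$ endpoints by $e=(j,\pm)$, and put $x_{j+}=u_j$, $x_{j-}=-l_j$ and $\sigma_{j\pm}=\sigma_j$. For a subexpression $A$, let $A^+$ be its upper endpoint and $A^-$ the negative of its lower endpoint. For constants $k>0$, interval arithmetic gives
$$(-A)^\pm=A^\mp,\qquad (A+B)^\pm=A^\pm+B^\pm,\qquad (kA)^\pm=kA^\pm,$$
$$\max(A,B)^+=\max(A^+,B^+),\qquad \max(A,B)^-=\min(A^-,B^-),$$
$$|A|^+=\max(A^+,A^-),\qquad |A|^-=\min(A^+,A^-,0).$$
Unfolding these rules writes $U$ as a *tree*, with separate copies of repeated subtrees. Its leaves are endpoints and constants. Its gates are sums, positive multiples, maxima and minima. At the point $x^\circ_{j\pm}=\pm z_j$, the tree evaluates to $g(z)$.

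**Constructing the Channel.** An *input* $s$ selects one child at every min gate. A *jamming* $\tau$ selects one child at every max gate. Together they reduce the tree to an affine function $\ell_{s\tau}(x)$ with nonnegative coefficients. Define the *row* $v^{s\tau}$ and, if it is nonzero, its normalization:
$$v^{s\tau}_e=\sigma_e\,\frac{\partial\ell_{s\tau}}{\partial x_e},\qquad p^{s\tau}=\frac{v^{s\tau}}{\|v^{s\tau}\|}.$$
For fixed $\tau$, the map $s\mapsto p^{s\tau}$ is a channel whose output is a random endpoint. Define
$$C=\max_\tau\ \min_w\ \max_{s:\,v^{s\tau}\ne0}\mathrm{KL}(p^{s\tau}\,\|\,w),\tag{1}$$
where $w$ ranges over probability vectors and an empty maximum is $-\infty$. By the redundancy–capacity theorem [6], the inner min–max is the Shannon capacity of the channel in nats, that is, the largest mutual information between its input and output.

Informally, the estimation errors get to choose a child at each minimum. We pay for these choices only to the extent that they can be read from one endpoint, sampled in proportion to its influence on $U$.

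**Pseudocode.** A channel may have exponentially many inputs, so we also define a count $\kappa$ on the tree:

- At a leaf, $\kappa=0$. Multiples leave $\kappa$ unchanged.
- At a sum, add the children's counts.
- At a max gate, take their largest count.
- At a min gate with $r$ children, add their counts and add $r-1$.

Storing the counts of $A^+$ and $A^-$ for each subexpression computes $\kappa$ at the root in time linear in the size of $E$.

**Algorithm 1** `CapacityTest`$(E,\hat z,\sigma,\delta)$

1. Choose any $C'\ge C$, for example $C'=\ln\min\{1+\kappa,2d\}$.
2. Set $c=\sqrt{2C'+2\ln(1/\delta)}$.
3. Propagate the intervals $\hat z_j\pm c\sigma_j$ through $E$ to obtain $U$.
4. Return the candidate if $U\le0$, and `NSF` otherwise.

## 5 Theoretical Analyses

We first show that the test is valid and that its constant cannot be improved for read-once expressions.

**Theorem 1 (Capacity Guarantee).** *If $E$ is piecewise linear, then $M(E,\sigma)\le e^C$, so Algorithm 1 returns an unfair candidate with probability at most $\delta$. If $E$ is read-once, then*
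$$M(E,\sigma)=e^C.$$
**Proof.** See Appendices A and B.3.

The equality follows from a result about the whole grammar. Call $z$ *regular* if every inverted subexpression, and every factor in a product of two non-constant subexpressions, is nonzero at $z$. For a piecewise linear expression, every point is regular.

At a regular point, let $a,b$ denote the values of subexpressions $A,B$. Replace each such product $AB$ by $bA+aB-ab$, and each inverse $1/A$ by $2/a-A/a^2$. Build the tree of the resulting expression. At every max or min gate, delete the children that do not attain the gate's value at $x^\circ$. This gives the *pruned tree*, which has its own inputs, jammings and rows.

An input $s$ of the pruned tree is *live* if all its rows $v^{s\tau}$ are nonzero and the union of their supports does not contain both endpoints of any variable. Let $\mathcal P_s$ be the convex hull of its normalized rows, and put
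$$C_z=\min_w\ \max_{s\text{ live}}\ \min_{p\in\mathcal P_s}\mathrm{KL}(p\,\|\,w).\tag{2}$$
This has the form of the capacity of an arbitrarily varying channel whose jammer sees the input [6].

**Theorem 2 (Exact Limit).** *Let $E$ be any expression and let $z$ be regular. If $c\to\infty$ and $c\rho\to0$, then*
$$\frac{\operatorname{err}(E,z,\rho\sigma,c)}{\alpha}\longrightarrow e^{C_z}.$$
**Proof.** See Appendix B.

The limit is that of high confidence and shrinking intervals. For the lower bound, we turn (2) into a finite family of error patterns, each of which causes a miss. We then give these patterns as much probability as Assumption 1 permits.

The remaining results concern the counting rule and normal estimates. Normal laws are the large-sample limits of averages of i.i.d. data, and they underlie the $t$-intervals used in the experiments of [12].

**Theorem 3 (Counting Rule).** *For piecewise linear $E$, $C\le\ln(1+\kappa)$. For read-once $E$, $\sup_\sigma C=\ln(1+\kappa)$. Moreover, for read-once $E$, every $c>0$, and independent estimates $\hat z_j\sim N(z_j,\sigma_j^2)$,*
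$$\sup_{z,\sigma}\Pr(\mathrm{miss})\ge1-\Phi(c)^{1+\kappa}.$$
**Proof.** See Appendix C.

The right side is asymptotic to $(1+\kappa)\bar\Phi(c)$, so the count cannot be lowered even under independence.

**Theorem 4 (Normal Estimates).** *Let $E$ be piecewise linear. Let $\hat z$ be jointly normal with mean $z$, variances $\sigma_j^2$ and any correlations. If $c^2\ge2C$, then*
$$\Pr(\mathrm{miss})\le\bar\Phi\big(\sqrt{c^2-2C}\big).$$
*In particular, $c=\sqrt{\Phi^{-1}(1-\delta)^2+2C}$ is a valid radius for $\delta\le1/2$.* **Proof.** See Appendix D.

As $c\to\infty$, this bound is $(e^C+o(1))\bar\Phi(c)$. For averaging expressions, normal laws attain its exponent up to a lower-order term that does not depend on the size of the expression.

**Theorem 5 (Averaging Expressions).** *For an averaging expression, $C$ is zero at a variable and satisfies*
$$C\Big(\sum_i\lambda_iA_i\Big)=\sum_i\lambda_iC(A_i),\quad C(\max_iA_i)=\max_iC(A_i),\quad C(\min_iA_i)=\ln\sum_ie^{C(A_i)}.$$
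*If $C\ge2$, there is a point $z$ and, for each large $c$, a common scale and a jointly normal law as in Theorem 4, such that*
$$\liminf_{c\to\infty}\frac{\Pr(\mathrm{miss})}{\bar\Phi(c)}\ge\exp\big(C-K\sqrt C\ln C\big),$$
*where $K$ is an absolute constant.* **Proof.** See Appendix E.

Theorems 1 and 2 are exact for the class in Assumption 1. They do not remove the slack in Hoeffding's inequality itself. We also do not determine the supremum $M$ for general expressions, or extend Theorem 5 beyond averaging expressions.

## 6 Applications

The figures below come from the formulas with $\delta=0.05$; we ran no experiments. A *data ratio* is the amount of data that the rule $\delta/d$ needs for a given Hoeffding width, divided by the amount that Algorithm 1 needs.

**Parity Constraints.** Take the group rates as base variables. The trees for statistical parity, equal opportunity, predictive equality and equalized odds have no min gates, so $C=0$. The same holds for any sum or maximum of absolute linear disparities. The data ratio is $1.46$ for equalized odds ($d=4$) and $3.3$ for a mean absolute disparity over $1000$ rates.

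**Ratio Constraints.** Suppose the true values are positive and the estimates are nonnegative, and let $r=z_1/z_2$. If $U$ is finite, then $l_2>0$. An upper bound on the ratio that falls below $r$ therefore forces $u_1-rl_2<0$. This is a miss of a linear expression, so it has probability at most $\alpha$. Lower bounds are symmetric.

A miss for disparate impact requires the upper bound on the larger ratio to fail. A miss for treatment equality requires either that failure or a failure of the lower bound on the smaller ratio. The divisors $1$ and $2$, respectively, thus suffice at every sample size.

**Equal Regret.** Appendix G of [12] proposes comparing each group with its best attainable reward. Take finitely many contexts with known probabilities $\mu(i)$, actions $\mathcal A$, and mean rewards $z_{ia}$. The best reward is $V^\star=\sum_i\mu(i)\max_az_{ia}$. Here $C(V^\star)=0$, in agreement with [12].

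Requiring two groups to have nearly equal regret also needs a lower bound on $V^\star$. With equal scales, Theorem 5 gives $C(-V^\star)=\ln|\mathcal A|$, whatever the number of contexts.

If the scales within each context differ by a factor of at most $R$, every normalized row is dominated by the vector with entries
$$\mu(i)\sigma_{ia}\Big/\sum_{i'}\mu(i')\min_{a'}\sigma_{i'a'}.$$
This vector has mass at most $R|\mathcal A|$, so $C\le\ln(R|\mathcal A|)$. For a fixed jamming, the other terms of the equal-regret constraint add one fixed vector to all rows, which preserves this bound. With $1000$ contexts, two actions and equal scales, the data ratio is $2.9$.

Some balance is necessary. With $n$ contexts and unrestricted scales, Theorem 3 shows that the multiplicity of $-V^\star$ can approach $1+n(|\mathcal A|-1)$.

**A Case Where $\delta/d$ Is Too Large.** The pseudocode in [12] uses one-sided quantiles at level $\delta/d$. Consider $E=\eta-|z_1|$ with normal data and $z_1=0$. Either endpoint can cause a false certificate, and the probability of one tends to $2\delta$ as $\eta\downarrow0$. Equation (1) gives $C=\ln2$ and accounts for this.

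## 7 Related Work

RobinHood [12] and VeriFair [1] add failure probabilities across the parts of a specification. Maneriker et al. [10] optimize how the total is allocated, and Taufiq et al. [16] note the conservatism of combining separate intervals. Any union-bound allocation leaves at least half of the variables at level $2\delta/d$ or below. Theorem 1 puts all of them at $\delta e^{-C}$.

Several special cases are classical. Maxima need no correction by the intersection–union principle [2], and sums need none because sub-Gaussian scales are subadditive. For the median of three tied variables, (2) gives $3/2$, which is Rüger's factor [14]. De Heide [7] discusses how logical structure affects union bounds in best-arm identification. We know of no earlier exact constant for nested expressions.

Worst-case probabilities under unknown dependence have been studied for critical paths [11], for merging p-values [18], and for general events [4]. Our separation argument belongs to this tradition of duality. The new step is to evaluate the extremal problem for bound propagation as a channel capacity.

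Our upper bound uses the change-of-measure inequality of PAC-Bayesian analysis [3], with the normalized gradient of the expression as the posterior. Russo and Zou [15] use the same inequality to bound selection bias by mutual information. Ehrhard's inequality has been used to sharpen deviation bounds for convex functions in [13]. Appendix E combines a greedy branching random walk with the correlation scaling of Hüsler and Reiss [9]. The rule for minima in Theorem 5 is Shannon's formula for a sum of channels.

## A Proof of Theorem 1: Upper Bound

Define the standardized errors $\xi_{j\pm}=\pm(z_j-\hat z_j)/\sigma_j$, and put $t=\xi-c\mathbf1$. Then $x^\circ_e-x_e=\sigma_et_e$, so
$$\ell_{s\tau}(x^\circ)-\ell_{s\tau}(x)=v^{s\tau}\cdot t.$$
When the scales are $\rho\sigma$, we standardize by $\rho\sigma_j$. The normalized rows do not depend on $\rho$.

**Property 1.** *For every $z$ there is a jamming $\tau$ such that a miss implies $Z>c$, where $Z=\max_{s:\,v^{s\tau}\ne0}p^{s\tau}\cdot\xi$.*

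*Proof.* At each max gate, let $\tau$ choose a child of largest value at $x^\circ$. With these choices frozen, the tree computes $\min_s\ell_{s\tau}$. This equals $g(z)$ at $x^\circ$. It is at most $U$ at $x$, because every gate is monotone. On a miss, some $s$ therefore has $\ell_{s\tau}(x)<g(z)\le\ell_{s\tau}(x^\circ)$. Hence $v^{s\tau}\cdot t>0$. □

For probability vectors $p,w$ with finite divergence, Jensen's inequality gives
$$e^{\lambda p\cdot\xi}\le e^{\mathrm{KL}(p\|w)}\sum_ew_ee^{\lambda\xi_e}.\tag{3}$$
If all rows for $\tau$ vanish, no miss occurs. Otherwise take $w$ optimal for $\tau$ in (1). By (3) and Assumption 1,
$$\mathbf E\,e^{\lambda Z}\le e^{C+\lambda^2/2}\qquad(\lambda>0).\tag{4}$$
Markov's inequality with $\lambda=c$ gives $\Pr(Z>c)\le e^C\alpha$. □

## B Proof of Theorem 2: Exact Limit

In this appendix, rows belong to the pruned tree and are computed with the fixed vector $\sigma$.

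**Property 2.** *Fix $\gamma\in(0,1)$. If $R\ge c$ and $R\rho$ is small enough, then whenever $\max_e|\xi_e|\le R$,*
$$g(z)-U=\rho\,\max_s\min_\tau\ \tilde v^{s\tau}\cdot t,$$
*for data-dependent vectors with $(1-\gamma)v^{s\tau}\le\tilde v^{s\tau}\le(1+\gamma)v^{s\tau}$ entrywise. If $E$ is piecewise linear, then $\tilde v^{s\tau}=v^{s\tau}$.*

*Proof.* Every endpoint is within $2R\rho\max_j\sigma_j$ of its true value. By continuity, the interval of every subexpression shrinks to its true value as $R\rho\to0$. So deleted children attain no gate's value, and the intervals of the factors and denominators covered by regularity exclude zero.

For positive factors and for inverses, the upper endpoints satisfy
$$u_Au_B-ab=u_B(u_A-a)+a(u_B-b),\qquad \frac1{l_A}-\frac1a=-\frac{l_A-a}{a\,l_A}.$$
The lower endpoints satisfy the same identities with $u$ and $l$ exchanged. Negative factors reduce to positive ones by negation. The deviations of the endpoints from their true values thus follow the recursion of the pruned tree, with each of finitely many multipliers changed by a factor tending to one.

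Finally, any tree equals $\min_s\max_\tau\ell_{s\tau}$. This follows by induction on gates, since choices in disjoint subtrees are made separately. Apply this to the deviations and change the sign. □

Take $R=2c$, and let $\Gamma$ be the event $\max_e|\xi_e|\le2c$. Its complement has probability at most $2d\alpha^4=o(\alpha)$. On $\Gamma$, a miss occurs exactly when some $s$ has $\tilde v^{s\tau}\cdot t>0$ for all $\tau$. We then say that $s$ *causes* the miss.

### B.1 Upper Limit

An input with a zero row causes no miss. Let $s$ be any other input that is not live, and put $b=\sum_\tau v^{s\tau}$. Some $j$ has both $b_{j+}>0$ and $b_{j-}>0$, so
$$r:=\sum_j|b_{j+}-b_{j-}|<\|b\|.$$
Since $\xi_{j-}=-\xi_{j+}$, convexity of the exponential gives $\mathbf E\,e^{\lambda b\cdot\xi}\le e^{\lambda^2r^2/2}$. On $\Gamma$ we have $|t_e|\le3c$, so a miss caused by $s$ implies $b\cdot\xi>(1-3\gamma)c\|b\|$. Choose $\gamma$ so small that $(1-3\gamma)\|b\|>r$. This event then has probability $o(\alpha)$.

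If there is no live input, the theorem is proved. Otherwise let $w$ be optimal in (2). For each live $s$, choose $p^s\in\mathcal P_s$ with $\mathrm{KL}(p^s\|w)\le C_z$, and write $p^s=\sum_\tau\mu_\tau v^{s\tau}$ with $\mu_\tau\ge0$. Let $\tilde p^s$ be the normalization of $\sum_\tau\mu_\tau\tilde v^{s\tau}$.

The entries of $\tilde p^s$ are within a factor $(1+\gamma)/(1-\gamma)$ of those of $p^s$. Hence $\mathrm{KL}(\tilde p^s\|w)\le C_z+\varepsilon(\gamma)$, where $\varepsilon(\gamma)$ is deterministic and tends to zero with $\gamma$. If $s$ causes a miss, then $\tilde p^s\cdot\xi>c$, and (3) gives
$$\sum_ew_ee^{c\xi_e}>e^{c^2-C_z-\varepsilon(\gamma)}.$$
This event is the same for all live $s$, and it has probability at most $e^{C_z+\varepsilon(\gamma)}\alpha$. All bounds are uniform over the joint law. Letting $\gamma\to0$ gives $\limsup\operatorname{err}/\alpha\le e^{C_z}$.

### B.2 Lower Limit

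**Property 3.** *Let $\beta>e^{-C_z}$. There are finitely many vectors $T^i\in\mathbb R^{2d}$, live inputs $s_i$ and probability weights $\pi_i$ such that*
$$p\cdot T^i>0\ \text{ for all }p\in\mathcal P_{s_i},\qquad \sum_i\pi_i\exp(T^i_e)<\beta\ \text{ for all }e.$$

*Proof.* Call $T$ *admissible* if, for some live $s$, $p\cdot T>0$ throughout $\mathcal P_s$. Let $\mathcal Y$ be the set of entrywise exponentials of admissible vectors.

Suppose the claim fails. Then the convex hull of $\mathcal Y$ is disjoint from the open convex set $\{y:y_e<\beta\text{ for all }e\}$. A separating functional is bounded above on the latter set, so its coefficients are nonnegative. Normalizing gives a probability vector $w$ with $w\cdot y\ge\beta$ on $\mathcal Y$. After mixing in a little of the uniform distribution, we may assume that $w>0$ and that $w\cdot y\ge\beta'>e^{-C_z}$ on $\mathcal Y$.

Fix a live $s$. Let $p^*$ minimize $\mathrm{KL}(\cdot\|w)$ over $\mathcal P_s$, with minimum $J$. The derivative from $p^*$ toward any $p\in\mathcal P_s$ is nonnegative. It would be $-\infty$ if $p$ had mass outside the support of $p^*$. So $p$ has no such mass, and
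$$\sum_ep_e\ln(p^*_e/w_e)\ge J.$$
For $\eta>0$, set $T_e=\ln(p_e^*/w_e)-J+\eta$ on the support of $p^*$, and $T_e=-1/\eta$ elsewhere. This vector is admissible, and $\sum_ew_e\exp(T_e)\to e^{-J}$ as $\eta\to0$. Thus $J\le-\ln\beta'<C_z$ for every live $s$, contradicting (2). □

Fix such a family and $\zeta\in(0,1)$, and put $q=(1-\zeta)\alpha/\beta$. Since $s_i$ is live, we can choose for each $j$ an endpoint $e(i,j)$ of $z_j$ such that no row of $s_i$ uses the other endpoint. Define the law of $\xi$ as follows.

- With probability $q\pi_i$, set $\xi_{e(i,j)}=c+T^i_{e(i,j)}/c$ for every $j$.
- With probability $1-q$, set $\xi$ to the constant vector that makes $\mathbf E\,\xi=0$. Its entries are $O(qc)$.

On outcome $i$ and for large $c$, the event $\Gamma$ holds and $t=T^i/c$ on the supports of the rows of $s_i$. The finitely many inequalities $v^{s_i\tau}\cdot T^i>0$ are strict, so they survive the perturbation in Property 2. A miss therefore has probability at least $q$.

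It remains to verify Assumption 1. Put $\psi(y)=e^y-1-y$ and $h(\lambda)=e^{\lambda^2/2}-1$. Since $\xi$ is centered, it suffices to show $\mathbf E\,\psi(\lambda\xi_e)\le h(\lambda)$ for every endpoint $e$ and all $\lambda>0$. The following estimates are uniform in $\lambda$.

- The centering value $b$ satisfies $|b|\le1$ for large $c$. It contributes at most $b^2\psi(\lambda)=o(1)h(\lambda)$, since $\psi/h$ is bounded on $(0,\infty)$.
- A value $-y$ near $-c$ has $\psi(-\lambda y)\le\lambda^2y^2/2\le y^2h(\lambda)$. Such values contribute $O(qc^2)h(\lambda)=o(1)h(\lambda)$.
- For a value $y=c+T^i_e/c$, we have $\psi(\lambda y)\le2e^yh(\lambda)$ if $\lambda\le1$, and $\psi(\lambda y)\le2e^{cy/4}h(\lambda)$ if $1\le\lambda\le c/4$. Multiplied by $q$, both bounds are $o(1)h(\lambda)$.
- For the same $y$ and $\lambda\ge c/4$,
$$\psi(\lambda y)\le e^{y^2/2}e^{\lambda^2/2}=(1+o(1))\,\alpha^{-1}\exp(T^i_e)\,h(\lambda).$$
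By Property 3, these values contribute at most $(1-\zeta+o(1))h(\lambda)$ in total.

Assumption 1 therefore holds for large $c$. Letting $\zeta\downarrow0$ and $\beta\downarrow e^{-C_z}$ gives $\liminf\operatorname{err}/\alpha\ge e^{C_z}$. □

### B.3 Equality in Theorem 1

**Property 4.** *If $E$ is read-once, then for every jamming $\tau$ there is a point $z$ whose pruned tree is the original tree frozen at $\tau$.*

*Proof.* We claim that each non-constant subtree can take any prescribed value, with all its min gates tied and all its max gates attained only at the child chosen by $\tau$. This is clear at a variable. It passes through each gate because the children have disjoint variables, and every child of a max or min gate contains a variable. □

At this point every input is live and has a single row. Taking $\tau$ optimal in (1) gives $C_z=C$. Theorem 2 then yields $M(E,\sigma)\ge e^C$. □

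## C Proof of Theorem 3: Counting Rule

**Upper bound.** Freeze a jamming and split the min gates into binary gates. We claim that every node has a row $v^\circ$ of least norm and a vector $y\ge0$, with $\|y\|$ at most the node's count, such that
$$v\le v^\circ+\|v\|y\qquad\text{for every row }v\text{ of the node.}$$
At a leaf take $y=0$. Multiples and frozen max gates preserve the claim. At a sum take $v^\circ=v_1^\circ+v_2^\circ$ and $y=y_1+y_2$. At a minimum with $\|v_1^\circ\|\le\|v_2^\circ\|$, take
$$v^\circ=v_1^\circ,\qquad y=y_1+y_2+v_2^\circ/\|v_2^\circ\|,$$
with $0/0=0$. This works because every row of the second child has norm at least $\|v_2^\circ\|$.

At the root, every normalized row $p$ is dominated by $\bar w=v^\circ/\|v^\circ\|+y$. Hence $\mathrm{KL}\big(p\,\big\|\,\bar w/\|\bar w\|\big)\le\ln\|\bar w\|\le\ln(1+\kappa)$.

**Lower bound.** Let $E$ be read-once, and let $\tau$ choose a child of largest count at each max gate. Added constants do not affect rows, so we ignore them. For each node with count $k$, we construct a sequence of scale vectors and rows $v_0,\dots,v_k$ with two properties: their normalizations tend to distinct unit vectors, and $\|v_0\|/\|v_i\|\to0$ for $i\ge1$.

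Leaves and multiples are immediate. Suppose two children have such rows $v_i$ and $v_i'$. Their variables are disjoint, so we may rescale the second child freely.

- At a minimum, rescale so that $\|v_0\|/\|v_0'\|\to0$, and keep all the rows.
- At a sum, rescale so that $\|v_0'\|/\|v_0\|\to0$ and $\|v_0\|/\|v_i'\|\to0$ for $i\ge1$. This is possible because $\|v_0'\|/\|v_i'\|\to0$. Use $v_0+v_0'$ as the first row, followed by the rows $v_i+v_0'$ and $v_0+v_i'$ for $i\ge1$.

At the root, the uniform law on these $1+\kappa$ inputs has mutual information tending to $\ln(1+\kappa)$. This proves the claim about $\sup_\sigma C$.

Now take $z$ from Property 4 and independent normal estimates. By Property 2, as $\rho\to0$ the miss probability tends to $\Pr(\max_sp^{s\tau}\cdot\xi>c)$. Along our sequence of scales, the lower limit of this probability is at least $1-\Phi(c)^{1+\kappa}$. □

## D Proof of Theorem 4: Normal Estimates

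Ehrhard's inequality [8] states that, for standard Gaussian measure $\mathsf G$, nonempty convex sets $A,B$, and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\mathsf G(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\mathsf G(A))+(1-\lambda)\Phi^{-1}(\mathsf G(B)).$$
We use it only for sets of positive measure.

Take $Z$ from Property 1, assuming that some row is nonzero since otherwise no miss occurs. Then $Z$ is a convex function of a standard normal vector. Define
$$H(y)=\inf\{b:\Pr(Z\le b)\ge\Phi(y)\}.$$
The function $H$ is nondecreasing, and $Z$ has the law of $H(G)$ for a standard normal $G$. Apply Ehrhard's inequality to the sublevel sets of $Z$ at $H(y)$ and $H(y')$. By convexity of $Z$,
$$\Pr\big(Z\le\lambda H(y)+(1-\lambda)H(y')\big)\ge\Phi\big(\lambda y+(1-\lambda)y'\big).$$
So $H$ is convex.

Let $y_0=\sqrt{c^2-2C}$, and let $r\ge0$ be a subgradient of $H$ at $y_0$. Substituting $H(G)\ge H(y_0)+r(G-y_0)$ into (4) gives
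$$\lambda\big(H(y_0)-ry_0\big)\le C+\tfrac12\lambda^2(1-r^2)\qquad(\lambda>0).$$
Large $\lambda$ forces $r\le1$. Optimizing over $\lambda$ and applying Cauchy–Schwarz,
$$H(y_0)\le ry_0+\sqrt{1-r^2}\sqrt{2C}\le\sqrt{y_0^2+2C}=c.$$
Hence $\Pr(Z>c)\le\bar\Phi(y_0)$. □

## E Proof of Theorem 5: Averaging Expressions

**The recursion.** Freeze a jamming, and give each node $A$ the number $C_A$ prescribed by the rules for averages and minima. Assign the interval $[0,1)$ to the root. At an average, every child inherits its parent's interval. At a minimum, divide the interval among the children in proportion to $e^{C_{A_i}}$.

Let leaf $j$ receive the interval $I_j$, of length $q_j$. Let $b_j$ be the product of the averaging weights above it. The normalized row $p^s$ equals $b_j$ on the leaves selected by $s$ and zero elsewhere. Put $w_j=b_jq_j$.

Each $\omega\in[0,1)$ determines an input $s(\omega)$ that selects exactly the leaves with $\omega\in I_j$. Thus $w=\int_0^1p^{s(\omega)}d\omega$ is a probability vector. For every input,
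$$\mathrm{KL}(p^s\|w)=\sum_jp_j^s\ln(1/q_j)=C_{\rm root}.\tag{5}$$
This follows by induction: averages act linearly, and choosing the child $A_i$ of a minimum $A$ adds $C_A-C_{A_i}$.

For any other $w'$, the average of $\mathrm{KL}(p^{s(\omega)}\|w')$ over $\omega$ is $C_{\rm root}+\mathrm{KL}(w\|w')$. So $w$ is optimal, and the capacity is $C_{\rm root}$. The rules are monotone, so maximizing over jammings gives the rule for maxima.

**A normal field.** Fix an optimal jamming. By (5), $\sum_jw_j\ln(1/q_j)=C$. Put $N=\lceil e^{\sqrt C}\rceil$, and let $m$ be the expected maximum of $N$ independent standard normals. The classical expansion of this expectation [5] gives $m^2/2\ge\ln N-K_0\ln\ln N$ for $N\ge3$, with $K_0$ absolute.

Regard $[0,1)$ as a circle, and rotate its nested $N$-adic partitions by a uniform random amount. Put
$$k_j^0=\max\{0,\lfloor\log_N(1/q_j)\rfloor-1\}.$$
Set $k_j=k_j^0$ if $I_j$ lies within one cell of level $k_j^0$, and $k_j=0$ otherwise. When $k_j^0\ge1$, the second case has probability at most $q_jN^{k_j^0}\le1/N$. We can therefore fix a rotation with
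$$\sum_jw_jk_j\ge\Big(1-\frac1N\Big)\Big(\frac C{\ln N}-2\Big).$$

Attach an independent standard normal to every cell of level at most $\max_jk_j$. Let $\eta_j$ be $m$ times the sum of the normals on the cells of levels $1,\dots,k_j$ that contain $I_j$. Its variance is $\nu_j=k_jm^2$. For variables discarded by the jamming, put $\eta_j=\nu_j=0$. Define
$$W=\max_s\sum_jp^s_j(\eta_j-\nu_j/2).$$

Descend through the partitions, always entering the child cell with the largest normal, and choose $\omega$ uniformly in the last cell. At each level, the largest value is independent of its location. So $\omega$ is uniform on the circle and, given $\omega$, each value on the path has mean $m$. In particular, $\mathbf E[\eta_j\mid\omega]=k_jm^2$ when $\omega\in I_j$. Using the input $s(\omega)$,
$$\mathbf E\,W\ge\frac{m^2}2\sum_jw_jk_j\ge C-K\sqrt C\ln C.\tag{6}$$
For large $C$, the last step follows from the bounds above and $\ln N=\sqrt C+o(1)$. For bounded $C\ge2$, it follows by enlarging $K$, since the middle term is nonnegative.

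**The estimates.** Let $G_0$ be a further independent standard normal. For $c^2>\max_j\nu_j$, set
$$\xi_{j+}=\sqrt{1-\nu_j/c^2}\;G_0+\eta_j/c.$$
These variables are jointly normal with unit variances. Given $\eta$, expanding the square roots shows that $\max_sp^s\cdot\xi>c$ exactly when $G_0$ exceeds a threshold of the form $c-(W+o(1))/c$. The conditional probability of this event, divided by $\bar\Phi(c)$, tends to $e^W$.

Take $z$ from Property 4, and choose the common scale so that $c\rho\to0$. By Property 2, this event coincides with a miss outside a set of probability $O(\alpha^4)=o(\bar\Phi(c))$. Fatou's lemma, Jensen's inequality and (6) give
$$\liminf_{c\to\infty}\frac{\Pr(\mathrm{miss})}{\bar\Phi(c)}\ge\mathbf E\,e^W\ge e^{\mathbf EW}\ge\exp\big(C-K\sqrt C\ln C\big).\qquad\square$$
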